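# VEHICLE SHARING RELOCATION WITH ASYMMETRIC DISTANCES AND NO MAKESPAN BOUND: A CONSTANT RATIO FOR THE CARRIER RIDING COST

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rebalancing a vehicle sharing system requires *carriers* of capacity $CAP$ to move *vehicles* from excess to deficit stations. Quilliot, Deleplanque, Sarbinowski and Wagler proved that a min-cost assignment, followed by exact routing, approximates the carrier riding cost within $1+CAP$ when the makespan is unbounded. Their distances need only satisfy the triangle inequality, whereas the known constant ratios require symmetry. Under their hypotheses, we obtain the ratio $4-2/CAP$ from an optimal traveling salesman tour, and a ratio below 38 in polynomial time. We then add the vehicle riding time to the objective, keeping one distance matrix and no makespan bound. For symmetric distances we obtain the ratio $11/2$. For asymmetric distances, the best polynomial time ratio is $\Theta(CAP)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

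**Keywords:** Vehicle sharing, network flow, approximation.

## 1 INTRODUCTION

In a one-way *Vehicle Sharing* system, users leave too many *vehicles* at some stations and too few at others. The static *Vehicle Sharing Relocation* problem (VSR) asks for *carrier* tours which restore the balance. The model of [14] weighs three criteria:

– the number of *carriers*, with coefficient $\alpha$;

– the *carrier riding cost*, with coefficient $\beta$;

– the *vehicle riding time*, with coefficient $\delta$.

Theorem 6 of [14] treats the case when costs equal distances, $\alpha=\delta=0$ and the makespan is unbounded. It states that fixing a min-cost assignment of *vehicles* to deficit stations, and then routing it optimally, gives the ratio $1+CAP$, which is tight for this strategy. It does not assume symmetric distances, and its tightness example is built on a directed graph.

For symmetric distances, this case is known as the *k-delivery TSP*. The ratios 9.5 [4], $7-3/CAP$ [1] and 5 for even capacities [5] were recently improved by He and Zhang [11] to $13/4$, with a free starting point. Their algorithm is the closest to ours. It labels the edges of a tour by the cumulative supply modulo $CAP$, and matches the points where the labels wrap around. It then runs each matching edge in both directions, and joins the resulting cycles by reversing some of them. With one-way streets, these last two operations can be arbitrarily expensive. To our knowledge, no ratio independent of $CAP$ was known without symmetry, even with an optimal traveling salesman tour at hand.

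We keep the modular labels of [11], but route full and empty *carriers* by two independent flows, whose costs can be bounded without reversing any arc. When costs equal distances and the makespan is unbounded, we prove the following.

– If $\delta=0$, a $\rho$-approximate asymmetric traveling salesman tour yields the ratio $(3-2/CAP)\rho+1$ (Theorem 2). This is our main result. It replaces $1+CAP$ by $4-2/CAP$ when exact routing is allowed, as in [14], and by less than 38 in polynomial time.

– If $\delta$ is arbitrary, we obtain the ratio $11/2$ for symmetric distances and $\rho+CAP$ in general (Theorem 3).

– If $\delta$ is arbitrary and distances are asymmetric, linear growth in $CAP$ is unavoidable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

We do not improve on [11] in the symmetric case with $\delta=0$.

Section 2 fixes the models and Section 3 gives the lower bounds. Section 4 contains the algorithm and the main result. Section 5 handles the *vehicle riding time*, as well as a makespan bound which may be exceeded by a factor 5. Section 6 proves the hardness result.

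## 2 VSR MODELS

**VSR Instances:** We are given a set $X$ of stations, including a station *Depot*, and integers $v(x)$, not all zero, such that $\sum_x v(x)=0$ and $v(Depot)=0$. Station $x$ is *excess* if $v(x)>0$, *deficit* if $v(x)<0$ and *neutral* otherwise. As in Theorem 6 of [14], one matrix $d=COST=DIST$ gives both costs and times. It is non negative, vanishes on the diagonal and satisfies the triangle inequality. **It need not be symmetric.**

A *tour* is a sequence of stations from *Depot* to *Depot*, with an integral number of *vehicles* loaded or unloaded at each stop. Stations may be visited several times. For a collection $\Gamma$ of tours, $K(\Gamma)$ is the number of tours and $L(\Gamma)$ is their total length. The *vehicle riding time* $R(\Gamma)$ is the sum, over all moves, of the length of the move times the load.

**Non Preemptive VSR Model:** {*Given $\alpha,\beta,\delta\ge0$, compute a tour collection $\Gamma$ such that:*

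- *Every tour has length at most T-Max;* (E1)
- *In every tour, the load starts and ends at 0 and stays in $[0,CAP]$;* (E2)
- *For any station $x$, the net amount loaded at $x$ over all tours is $v(x)$;* (E3)
- *Loading occurs only at excess stations, and unloading only at deficit stations;* (E4)
- *Global-Cost$(\Gamma)=\alpha K(\Gamma)+\beta L(\Gamma)+\delta R(\Gamma)$ is minimal.*}

The *Preemptive* model of [14] replaces (E4) by constraints on station stocks, and may add waiting costs. We call *relaxed solution* any collection which satisfies (E1, E2, E3). Our guarantees hold against every relaxed solution, and hence against the optimum of either model.

Polynomial time means polynomial in the input size and in $\sum_x|v(x)|$. Remark 1 deals with binary encoded values $v(x)$.

## 3 VSR LOWER BOUNDS

For an arc indexed vector $w$, let $\operatorname{div}w(x)$ be the outflow minus the inflow at $x$, and let $d(w)=\sum_{x,y}d(x,y)w_{x,y}$. An *assignment* is a non negative vector $Q=(Q_{x,y},\ x \text{ excess},\ y\text{ deficit})$ such that $\operatorname{div}Q=v$. We use three quantities:

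- $TSP$, the least length of a circuit through *Depot* and all non neutral stations;
- $M^+$, the minimum of $\sum d(x,y)Q_{x,y}$ over all assignments, which is *LB-VMCA* of [14];
- $M^-$, the minimum of $\sum d(y,x)Q_{x,y}$ over all assignments.

The next lemma is the directed form of bounds used in [5, 11].

**Lemma 1.** *Every relaxed solution $\Gamma^*$ satisfies*
$$TSP\le L(\Gamma^*),\qquad M^+\le R(\Gamma^*),\qquad M^++M^-\le CAP\cdot L(\Gamma^*).$$

**Proof.** Concatenating the tours and taking shortcuts gives the first inequality.

Any $w\ge0$ with $\operatorname{div}w=v$ decomposes into circuits and paths from excess to deficit stations. The triangle inequality then gives $d(w)\ge M^+$. Likewise, $w\ge0$ and $\operatorname{div}w=-v$ imply $d(w)\ge M^-$.

Let $c_{x,y}$ be the number of moves from $x$ to $y$ in $\Gamma^*$, and let $w_{x,y}$ be their total load. Then $\operatorname{div}c=0$, $\operatorname{div}w=v$ and $0\le w\le CAP\cdot c$. So $M^+\le d(w)=R(\Gamma^*)$ and
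$$M^-\le d(CAP\cdot c-w)=CAP\cdot L(\Gamma^*)-R(\Gamma^*).$$
Adding these two bounds gives the third inequality. □

## 4 A LOAD NETWORK BASED ALGORITHM FOR NON PREEMPTIVE VSR

### 4.1 The Load Network

Let $\tau=(x_0=Depot,x_1,\dots,x_n,x_0)$ be a circuit through *Depot* and the non neutral stations, and let $T$ be its length. Indices are taken modulo $n+1$. Fix an integer $q$ with $1\le q\le CAP$, and write $[t]\in\{0,\dots,q-1\}$ for the residue of $t$ modulo $q$. For $i=0,\dots,n$, set
$$s_i=\sum_{j=0}^{i}v(x_j),\qquad \varphi_i=\lfloor s_i/q\rfloor,\qquad \psi_i=\lceil s_i/q\rceil .$$
We view a vector indexed by $i$ as a vector on the arcs $e_i=(x_i,x_{i+1})$. For instance, $\operatorname{div}s(x_i)=s_i-s_{i-1}=v(x_i)$.

The nodes of the *load network* are the pairs $(x_i,\ell)$, where $\ell=0,\dots,q$ is the *level*. We define a multiset $W$ of arcs on these nodes:

- *Service arcs*: for every $i$ and every integer $t$ with $\min(s_{i-1},s_i)\le t<\max(s_{i-1},s_i)$, one arc between $(x_i,[t])$ and $(x_i,[t]+1)$. It points upward if $x_i$ is excess and downward if $x_i$ is deficit. Station $x_i$ has exactly $|v(x_i)|$ service arcs.
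- *Route arcs*: for every $i$ with $[s_i]\ne0$, one arc from $(x_i,[s_i])$ to $(x_{i+1},[s_i])$.

**Lemma 2.** *The divergence of $W$ at $(x_i,\ell)$ is 0 if $0<\ell<q$, is $-\operatorname{div}\varphi(x_i)$ if $\ell=q$, and is $\operatorname{div}\psi(x_i)$ if $\ell=0$.*

**Proof.** Let $0<\ell<q$, and let $t$ run through the integers from $s_{i-1}$ to $s_i$, both included. Each $t$ with $[t]=\ell$ accounts for one arc entering $(x_i,\ell)$: a route arc if $t=s_{i-1}$, and a service arc otherwise. It also accounts for one leaving arc: a route arc if $t=s_i$, and a service arc otherwise. No other arc meets this node.

Only service arcs meet levels 0 and $q$. Suppose that $x_i$ is excess. The interval $[s_{i-1},s_i)$ contains $\varphi_i-\varphi_{i-1}$ integers of residue $q-1$, and each gives an arc entering $(x_i,q)$. It contains $\psi_i-\psi_{i-1}$ integers of residue 0, and each gives an arc leaving $(x_i,0)$.

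If $x_i$ is deficit, the counts are $\varphi_{i-1}-\varphi_i$ and $\psi_{i-1}-\psi_i$ and the arcs are reversed, so the same formulas hold. At *Depot* all terms are zero. □

It remains to balance the top and bottom levels, which we do separately.

**Load-Network Algorithm** $(\tau,q)$:

**Step 1:** Build $W$.

**Step 2:** On the stations of $\tau$, compute integral flows $f,g\ge0$ of minimum cost $d(f)$ and $d(g)$, such that $\operatorname{div}f=\operatorname{div}\varphi$ and $\operatorname{div}g=-\operatorname{div}\psi$.

**Step 3:** Add $f$ to $W$ at level $q$, and $g$ at level 0. By Lemma 2, the result is a circulation. Decompose it into circuits.

**Step 4:** Start each circuit at one of its nodes of lowest level, and read it as a closed walk of an initially empty *carrier*. An upward arc loads one *vehicle*, a downward arc unloads one, and any other arc is a move.

**Step 5:** Let one *carrier* follow $\tau$ empty. At each station, let it perform all the closed walks which start there.

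By the triangle inequality, Step 2 consists of two transportation problems. Each ships at most $\sum_x|v(x)|$ units, so the algorithm runs in polynomial time.

**Theorem 1.** *The Load-Network Algorithm returns a single tour $\Gamma$ which satisfies (E2, E3, E4) and*
$$L(\Gamma)\le\Big(3-\frac2q\Big)T+\frac{M^++M^-}{q},\qquad R(\Gamma)\le M^++(q-1)T .$$

**Proof.** Consider a circuit whose lowest level is $\ell_0$. At a node of level $\ell$, the *carrier* holds $\ell-\ell_0\in[0,q]$ *vehicles*. In particular it ends the walk empty, and (E2) follows. Every service arc is used once, which gives (E3) and (E4).

We now bound $d(f)$ and $d(g)$. Let $w^+$ be an assignment attaining $M^+$, and let $w^-$ be the transpose of an assignment attaining $M^-$. Thus $\operatorname{div}w^\pm=\pm v$ and $d(w^\pm)=M^\pm$. On the arcs $e_i$, define
$$a_i=q-1-(s_i-q\varphi_i),\qquad b_i=q-1-(q\psi_i-s_i).$$
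Both vectors are non negative. A constant vector on $\tau$ has zero divergence, so
$$\operatorname{div}a=q\operatorname{div}\varphi-v,\qquad \operatorname{div}b=v-q\operatorname{div}\psi .$$
Hence $(w^++a)/q$ and $(w^-+b)/q$ are fractional solutions of the two problems of Step 2. The prescribed divergences are integral, so the integrality of min-cost flows gives
$$d(f)\le\frac{M^++d(a)}q,\qquad d(g)\le\frac{M^-+d(b)}q. \tag{E5}$$

We add the lengths of the route arcs to these bounds, and collect the coefficient of $d(e_i)$.

– If $[s_i]=0$, there is no route arc and $a_i+b_i=2q-2$. The coefficient is $2-2/q$.

– If $[s_i]\ne0$, there is one route arc and $a_i+b_i=q-2$. The coefficient is again $2-2/q$.

So the closed walks have total length at most $(2-2/q)T+(M^++M^-)/q$. Step 5 adds $T$.

Finally, the load never exceeds the level, and $[s_i]+a_i=q-1$. By (E5),
$$R(\Gamma)\le\sum_i[s_i]\,d(e_i)+q\,d(f)\le M^++(q-1)T. \qquad\square$$

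**Remark 1.** At each station, the service arcs form at most two partial runs, together with identical complete runs between levels 0 and $q$. If we store each run as one arc with a multiplicity, the circulation has $O(n^2)$ distinct arcs. It therefore decomposes into $O(n^2)$ circuits with multiplicities. With this output format, the algorithm is polynomial even when $v$ and $CAP$ are written in binary.

### 4.2 An Approximation Result

From now on, $\tau$ satisfies $T\le\rho\cdot TSP$, with $\rho\ge1$. Svensson, Tarnawski and Végh [16] first achieved a constant $\rho$ in polynomial time for asymmetric distances. Hajiaghayi and Yun [10] achieve any fixed $\rho>6+\sqrt2+\sqrt{15+6\sqrt2}\approx12.2604$. For symmetric distances one may take $\rho=3/2$ [6].

**Theorem 2 (Main Result).** *If $\delta=0$ and T-Max $=+\infty$, then the Load-Network Algorithm with $q=CAP$ returns a Non Preemptive solution whose Global-Cost is at most*
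$$\Big(3-\frac2{CAP}\Big)\rho+1$$
*times that of any relaxed solution. This ratio is $4-2/CAP$ if $\tau$ is optimal, and it can be made less than 38 in polynomial time.*

**Proof.** Let $\Gamma^*$ be a relaxed solution. Lemma 1 gives $T\le\rho L(\Gamma^*)$ and $(M^++M^-)/CAP\le L(\Gamma^*)$. Theorem 1 then gives the stated factor for $L$, and $K(\Gamma)=1\le K(\Gamma^*)$. For the last claim, take $\rho=12.27$. □

**Remark 2.** Let $\tau$ be optimal, and let $Q$ be the assignment which $\Gamma$ carries out. An optimal routing of $Q$ is no longer than $\Gamma$. So using $Q$ instead of the min-cost assignment lowers the ratio of Theorem 6 of [14] from $1+CAP$ to $4-2/CAP$. The two values agree for $CAP\le2$, and ours is smaller for every $CAP\ge3$. Under the hypotheses of Theorem 2, forbidding *preemption* also costs a factor of at most $4-2/CAP$.

**Remark 3.** Placing one excess and one deficit station at each city reduces the asymmetric TSP to the case covered by Theorem 2. The best polynomial time ratio for this case therefore lies between the best ratio $\rho$ for the asymmetric TSP and $3\rho+1$.

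## 5 VEHICLE RIDING TIME AND MAKESPAN

### 5.1 Controlling the Vehicle Riding Time

A value $q<CAP$ trades length against riding time. Gaur, Mudgal and Singh [9] use a reduced capacity in a similar way for deliveries from a single depot. We say that $d$ has *asymmetry at most* $\lambda\ge1$ if $d(y,x)\le\lambda\,d(x,y)$ for all $x,y$.

**Theorem 3.** *Let T-Max $=+\infty$, let $\alpha,\beta,\delta\ge0$ be arbitrary, and let $\Gamma^*$ be any relaxed solution. Given $\tau$, each of the following is achieved in polynomial time by a single Non Preemptive tour $\Gamma$.*

*(i) For every $d$: the ratio $\rho+CAP$.*

*(ii) For asymmetry at most $\lambda$ and any $\varepsilon>0$: the two bounds*
$$R(\Gamma)\le(1+\varepsilon)M^+,\qquad L(\Gamma)\le\big(3\rho+\max\{1,(1+\lambda)\rho/\varepsilon\}\big)L(\Gamma^*).$$

*(iii) For asymmetry at most $\lambda$: the ratio $3\rho+\sqrt{(1+\lambda)\rho}$. For symmetric $d$ and $\rho=3/2$: the ratio $11/2$.*

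**Proof.** (i) Take $q=1$. Theorem 1 and Lemma 1 give $L(\Gamma)\le(\rho+CAP)L(\Gamma^*)$ and $R(\Gamma)\le R(\Gamma^*)$.

(ii) If $T=0$, all distances between stations of $\tau$ vanish and there is nothing to prove. Otherwise take
$$q=\min\{CAP,\ 1+\lfloor\varepsilon M^+/T\rfloor\}.$$
Then $(q-1)T\le\varepsilon M^+$, which gives the first bound. If $q=CAP$, then $(M^++M^-)/q\le L(\Gamma^*)$. If $q<CAP$, then $q>\varepsilon M^+/T$, and $M^-\le\lambda M^+$ yields
$$\frac{M^++M^-}q\le\frac{(1+\lambda)T}{\varepsilon}\le\frac{(1+\lambda)\rho}{\varepsilon}L(\Gamma^*).$$
In both cases Theorem 1 gives the second bound.

(iii) Apply (ii) with $\varepsilon=\sqrt{(1+\lambda)\rho}$, and use $M^+\le R(\Gamma^*)$. In the symmetric case take $\lambda=1$ and $\varepsilon=3$. This gives the factor $11/2$ for $L$ and the factor 4 for $R$. □

### 5.2 A Finite Makespan

**Theorem 4.** *Consider a feasible instance with T-Max $=D$, $0<D<+\infty$. Suppose that $\delta=0$, or that $d$ is symmetric and $\rho=3/2$. Given $\tau$, one can compute in polynomial time a collection which satisfies (E2, E3, E4) and whose tours have length at most $5D$. Its Global-Cost is at most $21(3\rho+1)$ times the optimum for the bound $D$.*

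**Proof.** Let $\Gamma^*$ be optimal for the bound $D$. Ignoring (E1), Theorem 2, or Theorem 3(ii) with $\varepsilon=3$, gives a tour $\Gamma$ of length $L\le(3\rho+1)L(\Gamma^*)$. In the symmetric case it also satisfies $R(\Gamma)\le4R(\Gamma^*)$. If $L\le5D$, we return $\Gamma$.

Otherwise, date each operation by the distance run before it. Cut $[0,L]$ into $m=\lceil2L/D\rceil$ consecutive windows of length at most $D/2$. Let the $j$-th *vehicle* loaded be the $j$-th one unloaded, which is consistent because loads are non negative. Its *type* is the pair formed by its loading window and its unloading window. Both windows are non decreasing in $j$, so the number of types is at most
$$2m-1\le 4L/D+1\le 21L/(5D).$$

Give each type its own *carrier*, which performs the operations of this type in their original order. Its load never exceeds the corresponding load in $\Gamma$. By the triangle inequality, no *vehicle* rides longer than before.

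Feasibility implies $d(Depot,x)\le D$ and $d(x,Depot)\le D$ for every non neutral $x$. So a new tour runs at most $D$ from *Depot*, $D/2$ in each of its at most two windows, $2D$ between them, and $D$ back. Its length is at most $5D$, and the total length is at most $21L$.

Finally, $L(\Gamma^*)\le D\cdot K(\Gamma^*)$, so there are at most $\frac{21}5(3\rho+1)K(\Gamma^*)$ tours. □

## 6 AN INAPPROXIMABILITY RESULT

Our constant ratios require $\delta=0$ or bounded asymmetry. Without either hypothesis, Theorem 3(i) is optimal up to a constant factor.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $CAP\ge6144$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm achieves the ratio $c_0\cdot CAP$ for Non Preemptive VSR with asymmetric $d$, T-Max $=+\infty$, $\alpha=0$, $\beta=1$ and $\delta$ given in the input.*

**Proof.** We encode Label Cover as a fixed cost flow problem, in the spirit of [3, 7]. Random sparsification of Label Cover is used in [12, 13] to obtain hardness in terms of the degree. Here we sample individual pairs of labels rather than whole constraints.

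A *Label Cover* instance consists of a bipartite multigraph $(U,U',E)$, an alphabet $\Sigma$ of size $r$, and a relation $C_e\subseteq\Sigma^2$ for each edge $e$. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. We use the following standard consequence of the PCP theorem [2] and parallel repetition [15], applied to the regular formulas of [8]:

> There is an absolute constant $\kappa\ge1$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\eta$, on biregular instances with $r\le\eta^{-\kappa}$.

Set $k=CAP$, $\eta=k^{-4}$ and $\gamma=1/(512\kappa)$. Take $|U'|$ copies of $U$ and $|U|$ copies of $U'$, put a copy of $E$ between every left copy and every right copy, and repeat each edge $k$ times. This preserves the value. So we may assume that $|U|=|U'|=n$ and that the graph is regular of degree $\Delta\ge k$.

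A *label* is a pair (vertex, letter). A *link* is a triple $(e,a,b)$ with $e=uu'$ and $(a,b)\in C_e$. Its *ends* are the labels $(u,a)$ and $(u',b)$. We keep each link independently with probability $p=k/(32\Delta)$, and set $m=\lceil kn/64\rceil$.

A set $F$ of $m$ kept links is *admissible* if every vertex is involved in at most $k$ of them. We write $\Lambda(F)$ for the set of their ends.

**Lemma 3.** *If the value is 1, then with probability at least $2/3$ there is an admissible $F$ such that $\Lambda(F)$ has at most one label per vertex.*

**Proof.** A satisfying labeling defines one link per edge, and we consider only these links. The number kept is binomial with mean $\mu=kn/32\ge192$. By Chebyshev's inequality, it is less than $3\mu/4$ with probability at most $16/\mu\le1/12$.

Delete every kept link which has a vertex involved in at least $k$ other kept links. By Markov's inequality, a link is deleted with probability at most $2/32$, given that it is kept. The expected number of deletions is thus at most $\mu/16$, and more than $\mu/4$ occur with probability at most $1/4$.

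So, with probability at least $2/3$, at least $\lceil\mu/2\rceil=m$ links remain. Any $m$ of them form the required set. □

**Lemma 4.** *If the value is at most $\eta$, then with probability at least $2/3$ every admissible $F$ satisfies $|\Lambda(F)|>\gamma kn$.*

**Proof.** Fix a set $\Lambda$ with at most $k$ labels per vertex, and let $N$ be the number of links with both ends in $\Lambda$. For each vertex which has labels in $\Lambda$, choose one of them uniformly and independently. Each of the $N$ links has both ends chosen with probability at least $1/k^2$. Links with both ends chosen lie on distinct satisfied edges. Hence $N\le k^2\eta\,\Delta n$.

The probability that at least $m$ of these links are kept is at most
$$\binom Nm p^m\le\Big(\frac{\mathrm eNp}{m}\Big)^m\le\Big(\frac{2\mathrm e}{k^2}\Big)^m\le k^{-kn/64}.$$
There are $2nr$ labels and $r\le k^{4\kappa}$. So the number of sets of at most $\gamma kn$ labels is at most
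$$r^{\gamma kn}(1+1/r)^{2nr}\le k^{kn/128}\,\mathrm e^{2n}.$$
The product of the two bounds is $\mathrm e^{2n}k^{-kn/128}<1/3$. If $F$ is admissible, then $\Lambda(F)$ has at most $k$ labels per vertex and contains both ends of $m$ kept links. The union bound proves the lemma. □

We now build the VSR instance. Let $G$ be the acyclic digraph whose nodes are a source $\sigma$, a sink $\omega$, the vertices, the labels and the kept links. Its arcs are those of the paths
$$\sigma\to u\to(u,a)\to(e,a,b)\to(u',b)\to u'\to\omega,$$
taken over all kept links $(e,a,b)$ with $e=uu'$. A node $z$ has capacity $c(z)=1$ if it is a link, and $c(z)=k$ if it is a vertex or a label. The *height* $h$ is 0 on $\sigma$ and $U$, is 1 on labels and links, and is 2 on $U'$ and $\omega$.

The stations are the following, and each inherits the height of its node:

- for every $z\ne\sigma,\omega$, two stations $z^+$ and $z^-$ with $v(z^\pm)=\pm c(z)$;
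- a station $\sigma^+$ with $v(\sigma^+)=m$, and a station $\omega^-$ with $v(\omega^-)=-m$.

We add a *Depot* of height 0.

The *free pairs* are the pairs $(z^+,z^-)$, and the pairs $(y^+,z^-)$ for the arcs $(y,z)$ of $G$. Let $H$ be their number plus one. We set $\delta=knH$ and
$$d(x,x')=\begin{cases}0&\text{if }x=x'\text{ or }(x,x')\text{ is free},\\ 1+H\max\{0,h(x)-h(x')\}&\text{otherwise.}\end{cases}$$

Height never decreases along a free pair. So $d$ is the sum of $H\max\{0,h(x)-h(x')\}$ and the indicator of the non free pairs of distinct stations. The first term satisfies the triangle inequality. So does the second, because no station both ends a free pair and starts one. All numbers are polynomially bounded.

*Suppose that the conclusion of Lemma 3 holds.* The paths of the links of $F$ form a flow of value $m$ in $G$ which respects the node capacities. For each arc $(y,z)$, we ship its flow value from $y^+$ to $z^-$. For each $z\ne\sigma,\omega$, we ship the unused capacity of $z$ from $z^+$ to $z^-$. This balances every station. Each shipment has size at most $k$, and so takes a single move of length 0.

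One *carrier* performs the non zero shipments in the order $(0,0),(0,1),(1,1),(1,2),(2,2)$ of their origin and destination heights. It makes at most $H$ empty moves. There are at most $n$ shipments of kind $(0,1)$ and at most $n$ of kind $(1,2)$. So its total descent, including the return to *Depot*, is at most $2(n-1)+2=2n$. The *vehicle riding time* is zero, and the Global-Cost is at most $H+2nH\le3nH$.

*Suppose that the conclusion of Lemma 4 holds.* Assume that some solution costs at most $\gamma knH$, which is less than $\delta$. Loads and distances are integers, so its *vehicle riding time* is zero. Every loaded move between distinct stations thus follows a free pair.

By (E3), exactly $c(z)$ *vehicles* leave $z^+$ and exactly $c(z)$ enter $z^-$. The amounts carried on the pairs $(y^+,z^-)$ with $y\ne z$ therefore form an integral flow of value $m$ in $G$ which respects the node capacities. Its $m$ paths use distinct links, and these links form an admissible set $F$.

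Each label of $\Lambda(F)$ requires its own move $u^+\to(u,a)^-$ or $(u',b)^+\to u'^-$, which raises the height by 1. Tours are closed, so their total descent is at least $|\Lambda(F)|>\gamma kn$. Their total length then exceeds $\gamma knH$, a contradiction.

Take $c_0=\gamma/3$. An algorithm with ratio $c_0k$ returns a cost of at most $\gamma knH$ in the first case, and a larger cost in the second. It therefore decides the Label Cover gap problem with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 7 CONCLUSION

Under the hypotheses of Theorem 6 of [14], the ratio $1+CAP$ can be replaced by a constant, with no symmetry assumption. With one distance matrix and no makespan bound, a constant ratio remains possible for the full objective if the asymmetry is bounded. For unrestricted asymmetry, the best polynomial time ratio for that objective is $\Theta(CAP)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We leave open whether the coefficient 3 in Theorem 1 can be lowered, and what ratio is attainable when $COST$ and $DIST$ are two unrelated symmetric matrices.
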